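# Exact Asymptotic Risk and Sharp Adaptation for Density Estimation From Covariate Information

Claude

*Autonomous unpublished manuscript*

The density of a variable $V$ is to be estimated from $m$ observations of a covariate $\mathbf U$, together with $n=O(m)$ reference pairs that share the unknown conditional distribution of $\mathbf U$ given $V$. Elmore, Hall, and Troynikov (2006) bounded the order of the mean integrated squared error of a ridge estimator. Under weaker conditions, we obtain a two-sided formula, with an explicit remainder, for the error of a split-sample ridge estimator. Everything in it except the bias is of smaller order than their bound. For a range of polynomially decaying spectra, and under a nondegeneracy condition, the ridge parameter can be chosen from the data with no first-order loss. We then find the local asymptotic minimax risk over Sobolev ellipsoids, including its constant, and attain it without knowing the index or radius of the ellipsoid. This result requires a smooth, positive conditional density, a smooth ratio of the two marginal densities, and a bound on a modulus of continuity that excludes severe ill-posedness. It does not require known eigenfunctions or a link condition.

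KEY WORDS: Adaptive estimation; Calibration; Ill-posed problem; Label shift; Minimax risk; Pinsker constant; Regularization; Unknown operator.

## 1. INTRODUCTION

Ageing a fish is costly, whereas measuring its length is cheap. A survey may therefore record only covariates $\mathbf U_1,\dots,\mathbf U_m$ in the population of interest, and rely on a reference sample $(\mathbf S_1,T_1),\dots,(\mathbf S_n,T_n)$ of covariates and ages from a second population. Suppose that the conditional density $k(\mathbf u|v)$ of covariate given age is common to the two populations. Then the density $f$ of $\mathbf U$ and the density $g$ of the unobserved age $V$ satisfy

$$f(\mathbf u)=(Kg)(\mathbf u)=\int k(\mathbf u|v)\,g(v)\,dv. \tag{1}$$

The operator $K$ is unknown, as is the density $f_T$ of the reference ages.

Elmore, Hall, and Troynikov (2006), henceforth EHT, estimated $g$ by ridge inversion of a kernel estimator of $A=K^*K$. Let $(\theta_j,\phi_j)$ be the eigenpairs of $A$, and put $\gamma_j=\int g\phi_j$. Their Theorem 1 concerns compactly supported joint densities with $r$ bounded derivatives, with $f_T$ and $g$ bounded away from 0, a $p$-variate covariate, and $n=O(m)$. The bandwidths and ridge parameter must satisfy, for some $\epsilon>0$,

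$$\begin{gathered}n^{1-\epsilon}\min(h_1^p,h_2)\to\infty,\qquad n^\epsilon\max(h_1,h_2)\to0,\qquad \lambda\to0,\\ n^\epsilon\lambda^{-2}\{(nh_2)^{-1}+h_1^{2r}+h_2^{2r}\}\to0.\end{gathered} \tag{2}$$

The conclusion is that the mean integrated squared error (MISE) equals $O\{\mathsf B(\lambda)+\Xi\}$, where

$$\mathsf B(\lambda)=\sum_j\frac{\lambda^2\gamma_j^2}{(\theta_j+\lambda)^2},\qquad \Xi=\frac{n^{-1}+h_1^{2r}+h_2^{2r}}{\lambda^2}\sum_j\min(1,\theta_j/\lambda)+\frac1{\lambda^2nh_2}. \tag{3}$$

They gave no lower bound, and they regarded a theoretically optimal empirical choice of smoothing parameters as infeasible.

We strengthen this theorem in three stages.

1. For a modified ridge estimator, Theorem 1 replaces the order bound by a two-sided formula with an explicit remainder. Whenever the conditions of EHT hold, the MISE equals $\mathsf B+o(\mathsf B+\Xi)$.
2. Theorem 2 is an oracle inequality, with leading constant 1 and an additive remainder, for an empirical choice of $\lambda$. Corollary 2 gives polynomial decay conditions under which the remainders in both theorems are negligible.
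3. Theorem 3 determines the local minimax risk over Sobolev ellipsoids, among all estimators, to within a factor $1+o(1)$, and attains it adaptively. It needs additional assumptions, chiefly that $k$ is positive and that the problem is not too ill posed.

Theorem 3 shows that ignorance of $K$ has an exact price. The minimax risk is asymptotic to the linear minimax risk in a white-noise problem with known operator and noise intensity

$$\sigma^2(\mathbf u)=\frac{f(\mathbf u)}m+\frac1n\int k(\mathbf u|v)\frac{g(v)^2}{f_T(v)}\,dv. \tag{4}$$

In machine learning, model (1) is called continuous target shift. Kim, Zhang, Zhao, and Tian (2024) bounded the error of a kernel-based ridge estimator of $g/f_T$. Liu and Guo (2026) obtained rates for the same ratio in a reproducing kernel norm, under a source condition. Optimal rates with an estimated operator are known in white-noise models (Efromovich and Koltchinskii 2001; Hoffmann and Reiss 2008), in deconvolution (Johannes 2009), and in instrumental regression (Hall and Horowitz 2005; Chen and Reiss 2011). For instrumental regression, Gagliardini and Scaillet (2012) derived the asymptotic MISE of a Tikhonov estimator, which is the closest precedent for Theorem 1.

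Exact minimax constants originate with Pinsker (1980). Cavalier and Tsybakov (2002) attained them adaptively for known operators, and Cavalier and Hengartner (2005) proved oracle inequalities when the eigenfunctions are known and the eigenvalues are noisy. We know of no published exact constant for (1). In this model the eigenfunctions are unknown, the error in the operator contributes at first order, and the operator, the noise covariance, and the ellipsoid need not be diagonal in a common basis.

## 2. METHODOLOGY

### 2.1 Overview

After rescaling, ages lie in $\mathcal I=[0,1]$ and covariates lie in $\mathcal J=[0,1]^p$. The two samples are independent random samples. We write $\|\cdot\|$ for $L_2$ and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. A function such as $\sigma$ also denotes the operator of multiplication by that function. As in EHT, an integer $r\ge1$ such that $k$ has $r$ bounded derivatives is taken as known. Put

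$$\ell=\log n,\qquad D=\lceil n^{1/(2r+p)}\rceil,\qquad d=D^p,\qquad \delta=\ell^2n^{-r/(2r+p)},$$

so that $n\delta^2\asymp\ell^4d$.

Divide the reference sample into a *pilot* part and a *validation* part, each of size $\lfloor n/\ell\rfloor$, and a *main* part containing the rest. Divide the $\mathbf U$-sample into a validation part of size $\lfloor m/\ell\rfloor$ and a main part. The pilot data determine an approximate inverse of $K$, the main data produce the estimate, and the validation data select the amount of smoothing.

### 2.2 Estimators of $K$ and $f$

Partition $\mathcal J$ into $d$ equal cubes. Let $P$ be the orthogonal projection onto functions that are polynomials of degree less than $r$ on each cube. Define $P'$ in the same way on $\mathcal I$, using $D$ intervals. Let $\pi(\mathbf u)$ be the element of the range of $P$ satisfying $\langle\pi(\mathbf u),\psi\rangle=(P\psi)(\mathbf u)$ for all $\psi$.

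Next divide $\mathcal I$ into $\lceil n^{3/4}\rceil$ equal *cells*. For any one part of the reference sample, let $w_i(x)$ be the integral of $x$ over the cell containing $T_i$, divided by the number of ages from that part in the cell. The corresponding estimator of $K$ is

$$x\mapsto\sum_iw_i(x)\,\pi(\mathbf S_i). \tag{5}$$

This is a smoothed form of the inverse age–length key of fisheries science (see Hoenig and Heisey 1987).

Write $\widehat K$ and $\check K$ for (5) computed from the main and validation parts. Write $\hat f$ and $\check f$ for the corresponding averages of $\pi(\mathbf U_i)$. To obtain $\widetilde K$, compute (5) from the pilot part, compose it on the right with $P'$, and set to 0 all singular values less than $2\delta$. Put $\widetilde A=\widetilde K^*\widetilde K$.

### 2.3 Estimators of $g$

Call an operator $M:L_2(\mathcal J)\to L_2(\mathcal I)$ *admissible* if $M=MP$ and $\|M\|\le(\ell\delta)^{-1}$. Given an admissible $M$ computed from the pilot data, let $\hat g_M$ be the solution $x$ of

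$$x=M\{\hat f-(\widehat K-\widetilde K)x\}. \tag{6}$$

This is a finite linear system. If it has no unique solution, or if the solution has norm greater than $n$, put $\hat g_M=0$.

For $\lambda\ge\ell^2\delta^2$, the operator $M_\lambda=(\widetilde A+\lambda I)^{-1}\widetilde K^*$ is admissible, and (6) gives the ridge estimator

$$\hat g_\lambda=(\widetilde K^*\widehat K+\lambda I)^{-1}\widetilde K^*\hat f. \tag{7}$$

The use of independent estimators for the two factors of $A$ is the idea behind split-sample instrumental variables (Angrist and Krueger 1995).

## 3. EMPIRICAL SMOOTHING PARAMETER CHOICE

### 3.1 A Selection Rule

Deciding which of two estimators is closer to $g$ requires only one linear functional of $g$, and that is often easier to estimate than $g$ itself. Our rule combines selection by pairwise tests (see Birgé 2006) with the method of Lepskii (1990), in the form used by Goldenshluger and Lepski (2011).

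The rule takes two lists, both determined by the pilot data and of length at most $n$. The first consists of admissible operators, which yield candidates $\hat g_a$ through (6). The second consists of admissible *test operators* $N_1,N_2,\dots$, with nondecreasing numbers $\kappa_i$ such that $\|N_i\|\le\kappa_i\le(\ell\delta)^{-1}$. Put $t_i=\ell^2n^{-1/2}\kappa_i$.

1. For each ordered pair with $\hat g_a\ne\hat g_b$, compute
$$z_i=\Big\langle\frac{\hat g_b-\hat g_a}{\|\hat g_b-\hat g_a\|},\ N_i\{\check f-(\check K-\widetilde K)\hat g_a\}-\frac{\hat g_a+\hat g_b}2\Big\rangle.$$
2. Put $z(a,b)=z_{\hat\imath}$, where $\hat\imath$ minimizes $2t_i+\max_{j\ge i}(|z_i-z_j|-2t_j)_+$. If $\hat g_a=\hat g_b$, put $z(a,b)=0$.
3. Select an index $\hat a$ that minimizes $\max_bz(a,b)$.

### 3.2 Choice of the Ridge Parameter

Let $\Lambda$ be the set of numbers $(1+1/\ell)^{-i}$, $i\ge0$, that are not less than $\ell^2\delta^2$. Use the operators $M_\lambda$, $\lambda\in\Lambda$, for both lists, in decreasing order of $\lambda$ and with $\kappa=\lambda^{-1/2}$. Call the selected value $\hat\lambda$.

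### 3.3 An Adaptive Minimax Estimator

Fix a uniformly bounded orthonormal basis $e_1\equiv1,e_2,\dots$ of $L_2(\mathcal I)$, and define $L_se_j=j^se_j$. Put $j_0=\lceil\log\ell\rceil$. Let $\bar L_se_j$ equal $j^se_j/j_0$ for $j\le j_0$, and $j^se_j$ otherwise. Fix also an enumeration of the polynomials with rational coefficients that are positive on $\mathcal J$.

Let $s$ range over the grid $\{\frac12+i\ell^{-2}:0\le i\le\ell^3\}$, and let $\tau$ range over the first $\lceil\ell\rceil$ polynomials. For each pair, let $M(s,\tau)$ be the admissible operator that minimizes the strictly convex criterion

$$\|(I-M\widetilde K)\bar L_s^{-1}\|^2+n^{-1}\|M\tau\|_{\rm HS}^2. \tag{8}$$

These operators form the first list. For the second list take, in decreasing order of $s$,

$$N_s=n(L_s^2+n\widetilde A)^{-1}\widetilde K^*,\qquad\kappa_s^2=n\|(L_s^2+n\widetilde A)^{-1}\|,$$

retaining those with $\kappa_s\le(\ell\delta)^{-1}$. Let $g^*$ be the selected estimator, or 0 if no test operator is retained. The search over $\tau$ takes the place of estimating (4). It keeps the proof short and is not meant as a computational recommendation.

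## 4. THEORETICAL PROPERTIES

### 4.1 MISE of the Ridge Estimator

Our basic assumption is the following.

(C) The function $k$ has $r\ge1$ bounded derivatives on $\mathcal J\times\mathcal I$; the densities $g$ and $f_T$ are continuous and positive on $\mathcal I$; and $n/m$ is bounded.

The conditions of EHT imply (C), which requires no derivatives of $g$ or $f_T$. In Sections 4.1 and 4.2 we take $A$ to be injective, as they did, and put $\psi_j=\theta_j^{-1/2}K\phi_j$. Define a covariance operator $\Sigma$ by

$$\langle\psi,\Sigma\psi\rangle=\frac{\operatorname{var}\psi(\mathbf U)}m+\frac1n\int\frac{g(v)^2}{f_T(v)}\operatorname{var}\{\psi(\mathbf S)\mid T=v\}\,dv.$$

It satisfies $\Sigma\le\sigma^2$, with $\sigma^2$ as in (4). Put

$$\mathsf V(\lambda)=\sum_j\frac{\theta_j\langle\psi_j,\Sigma\psi_j\rangle}{(\theta_j+\lambda)^2},\qquad \mathsf R(\lambda)=\delta^2\sum_j\frac{\gamma_j^2}{\theta_j+\lambda}+\frac1{n\lambda^2}\sum_j\min(\theta_j,\delta^2).$$

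**Theorem 1.** Assume (C). Then, uniformly in $\ell^2\delta^2\le\lambda\le1$,

$$(E\|\hat g_\lambda-g\|^2)^{1/2}=\{1+o(1)\}\{\mathsf B(\lambda)+\mathsf V(\lambda)\}^{1/2}+O\{\mathsf R(\lambda)^{1/2}\}. \tag{9}$$

Like the theorem of EHT, this assumes nothing about the decay of $\theta_j$ or $\gamma_j$. The two can be compared in that generality.

**Corollary 1.** Assume (C), and let $h_1$, $h_2$, and $\lambda$ satisfy (2). Then $\lambda$ eventually lies in the range of Theorem 1, and

$$E\|\hat g_\lambda-g\|^2=\mathsf B(\lambda)+o\{\mathsf B(\lambda)+\Xi\}.$$

### 4.2 Performance of the Empirical Ridge Parameter

**Theorem 2.** Assume (C). Then, for a constant $C$,

$$\begin{aligned}(E\|\hat g_{\hat\lambda}-g\|^2)^{1/2}\le{}&\{1+o(1)\}\Big(E\min_{\lambda\in\Lambda}\|\hat g_\lambda-g\|^2\Big)^{1/2}\\&+C\min_{\lambda\in\Lambda}\Big\{\mathsf B(\lambda)+\mathsf R(\lambda)+\frac{\ell^4}{n\lambda}\Big\}^{1/2}.\end{aligned} \tag{10}$$

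The second minimum does not involve $\mathsf V$, and so it can be of smaller order than the first.

**Corollary 2.** Assume (C), and that $\theta_j\asymp j^{-\alpha}$ and $|\gamma_j|\asymp j^{-\beta}$, where

$$\frac12<\beta<\alpha+\frac12,\qquad\frac{\max(\alpha,2\beta-1)}{\alpha+2\beta}<\frac{2r}{2r+p}. \tag{11}$$

Then $E\|\hat g_{\hat\lambda}-g\|^2=O(n^{-(2\beta-1)/(\alpha+2\beta)})$. If also $\liminf_j\int\psi_j^2f>0$, as is the case when $f$ is positive on $\mathcal J$, then

$$E\|\hat g_{\hat\lambda}-g\|^2\le\{1+o(1)\}\inf_{\lambda>0}\{\mathsf B(\lambda)+\mathsf V(\lambda)\}.$$

The exponent is the one found by Hall and Horowitz (2005) for instrumental regression. When $r=p=1$, $\alpha=4$, and $\beta=2$, the rate is $n^{-3/8}$, whereas optimizing (3) over all three smoothing parameters gives $n^{-3/17}$.

### 4.3 The Exact Minimax Risk

Fix $(k_0,g_0,f_T)$, $s>\frac12$, and $Q>0$. Let $K_0$, $f_0$, and $\sigma$ be given by (1) and (4) at this point. Let $\mathcal F_n$ be the set of pairs $(k,g)$, consisting of a conditional density and a density, such that

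- $\|L_s(g-g_0)\|^2\le Q$ and $\sup|g-g_0|\le1/\log\ell$;
- $\|K-K_0\|\le\delta$, and the derivatives of $k-k_0$ of orders $0,\dots,r$ are bounded by $1/\log\ell$.

Local ellipsoids of this kind are standard in the theory of sharp bounds (see Golubev 1991). Define

$$\Phi_n=\inf_M\big\{Q\|(I-MK_0)L_s^{-1}\|^2+\|M\sigma\|_{\rm HS}^2\big\},\qquad\omega_n=\sup_{x\ne0}\frac{\|x\|^2}{\|L_sx\|^2+n\|K_0x\|^2}, \tag{12}$$

where $M$ ranges over all Hilbert–Schmidt operators. Thus $\Phi_n$ is the minimax risk of linear estimators of $h$, subject to $\|L_sh\|^2\le Q$, when $K_0$ is known and $K_0h$ is observed in white noise of intensity $\sigma^2$. Up to constants, $\omega_n$ is the squared modulus of continuity of that problem, and measures the difficulty of its hardest one-dimensional subproblem (see Donoho 1994).

**Theorem 3.** Assume that $(k_0,g_0,f_T)$ satisfies (C), that $k_0$ is bounded away from 0 on $\mathcal J\times\mathcal I$, that $g_0/f_T$ has $r$ bounded derivatives, that $\|L_sg_0\|<\infty$, and that

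$$(\log n)^6\,\omega_n=o\big\{\min\big(\Phi_n,\ n^{-p/(2r+p)}\big)\big\}. \tag{13}$$

Then, with the infimum taken over all estimators,

$$\inf_{\bar g}\sup_{\mathcal F_n}E\|\bar g-g\|^2\ \sim\ \sup_{\mathcal F_n}E\|g^*-g\|^2\ \sim\ \Phi_n. \tag{14}$$

The lower bound applies even to estimators that use $k_0$, $g_0$, $f_T$, $s$, and $Q$. The estimator $g^*$ uses none of them.

The first part of (13) says that no single direction accounts for an appreciable share of the risk. The second ensures that the pilot estimator of $K$ is accurate enough to be inverted. It excludes severely ill-posed problems, where $\omega_n$ decreases only logarithmically. We do not claim that (13) is necessary. Positivity of $k_0$ is also a real restriction. It rules out densities that decrease smoothly to 0 at the boundary of $\mathcal J$, as those of EHT do; these are covered by Theorems 1 and 2 only.

### 4.4 Examples

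In the next result, $\theta_j$ refers to $K_0$.

**Corollary 3.** Assume the conditions of Theorem 3 other than (13).

(a) Suppose that $\|K_0x\|\ge c\|L_a^{-1}x\|$ for all $x$ and some $c>0$, and that $\theta_j=O(j^{-\alpha})$. If $\alpha>2a-1$ and $ap<2rs$, then (13) holds.

(b) Let $p=1$, $e_{2i}(v)=\sqrt2\cos2\pi iv$, and $e_{2i+1}(v)=\sqrt2\sin2\pi iv$. Suppose that $k_0(u|v)=\nu(u-v)$, where $\nu$ has period 1 and its Fourier coefficients $\nu_i$ are nonzero, with $|\nu_i|^2\sim c_0(2i)^{-2a}$ and $a<2rs$. Then (13) holds and, with $b=2a+1$,

$$\Phi_n\sim\frac{\{(2s+b)Q\}^{b/(2s+b)}}b\Big\{\frac s{(s+b)\,c_0\,n_{\rm eff}}\Big\}^{2s/(2s+b)},\qquad\frac1{n_{\rm eff}}=\frac1m+\frac1n\int\frac{g_0^2}{f_T}. \tag{15}$$

The usual two-sided link condition, $\|K_0x\|\asymp\|L_a^{-1}x\|$, gives the case $\alpha=2a$ of (a). Part (a) also covers operators satisfying no such condition, for example a convolution with $|\nu_i|$ of order $i^{-4}$ for even $i$ and $i^{-17/4}$ for odd $i$.

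In (b), only the center of $\mathcal F_n$ is assumed to be a convolution. Formula (15) is Pinsker's expression at the sample size $n_{\rm eff}$. Because $\int g_0^2/f_T\ge1$, with equality only when $f_T=g_0$, a reference population with the same age distribution as the target is asymptotically best. Each additional unit of chi-squared distance between the two age distributions adds $1/n$ to $1/n_{\rm eff}$.

## APPENDIX: PROOFS

### A.1 Three Lemmas

Call an event *typical* if its probability is $1-O(n^{-c})$ for every $c>0$. In this section, constants depend only on $r$, $p$, and the upper and lower bounds implicit in (C). Terms $o(1)$ depend in addition on the oscillation of $g$ and $f_T$ over cells. The lemmas therefore hold uniformly over $\mathcal F_n$. They do not use injectivity.

We need the matrix Bernstein inequality (Tropp 2012, thm. 1.6). Let $Z_i$ be independent, centered $d_1\times d_2$ matrices with $\|Z_i\|\le b$, and let $v$ bound both $\|\sum EZ_iZ_i^*\|$ and $\|\sum EZ_i^*Z_i\|$. Then

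$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\{-t^2/(2v+2bt/3)\}.$$

**Lemma A.1.** Let $X\subset L_2(\mathcal I)$ be a nonrandom subspace of dimension $O(d)$, and let $\psi=P\psi$ be nonrandom. Uniformly in $X$ and $\psi$, the following events are typical, as are the versions of the first two for $(\check K,\check f)$:

$$\|(\widehat K-K)x\|\le\tfrac12\delta\|x\|\quad\text{for all }x\in X, \tag{A.1}$$

$$|\langle\psi,\hat f-\widehat Kg\rangle|\le\tfrac12\ell^2n^{-1/2}\|\psi\|, \tag{A.2}$$

$$\|\widetilde K-K\|\le3\delta,\qquad\|\widetilde K-K\|_{\rm HS}^2\le C\sum_j\min(\theta_j,\delta^2). \tag{A.3}$$

*Proof.* Consider any one of the three parts of the reference sample. Each expected cell count is at least $cn^{1/4}/\ell$. By Chernoff's bound, it is typical that all counts are within a factor $1\pm n^{-1/10}$ of their means. Condition on ages $T_i$ for which this holds. Then

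$$|w_i(x)|\le C\ell n^{-5/8}\|x\|,\qquad\sum_iw_i(x)^2\le C\ell n^{-1}\|x\|^2,\qquad w_i(g)\le C\ell/n,$$

the first two by the Cauchy–Schwarz inequality.

The conditional mean of (5) is $P\bar K$, where the kernel of $\bar K$ at $(\mathbf u,v)$ is the average of $k(\mathbf u|T_i)$ over the cell containing $v$. Smoothness of $k$ gives

$$\|\bar K-K\|\le Cn^{-3/4},\qquad\|(I-P)K\|+\|K(I-P')\|\le CD^{-r}=o(\delta). \tag{A.4}$$

Let $Z_i$ be the centered $i$th term of (5), restricted to $X$. We have $\|\pi(\mathbf u)\|^2\le Cd$, and the conditional covariance of $\pi(\mathbf S_i)$ has norm at most $\sup k$. Hence $\|Z_i\|\le C\ell d^{1/2}n^{-5/8}$ and $\|\sum EZ_i^*Z_i\|\le Cd\ell/n$. Summing the bound on $\sum_iw_i(x)^2$ over an orthonormal basis of $X$ gives $\|\sum EZ_iZ_i^*\|\le Cd\ell/n$. At $t=\delta/4$, Bernstein's inequality bounds the tail probability by $Cd\exp(-c\ell^3)$. This proves (A.1) for each part.

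For $\|\psi\|=1$, the variable in (A.2) has conditional mean $O(n^{-3/4})$ and conditional variance $O(\ell/n)$. It is a sum of independent terms bounded by $C\ell d^{1/2}/n$. The scalar Bernstein inequality gives (A.2).

Finally, apply (A.1) to the pilot part, with $X$ the range of $P'$. By (A.4), the operator that is thresholded lies within $\delta$ of $K$. Hence $\|\widetilde K-K\|\le3\delta$, and the rank of $\widetilde K$ is at most $q=\#\{j:\theta_j\ge\delta^2\}$. Let $K_{(q)}$ be the best rank-$q$ approximation to $K$. Then $\|\widetilde K-K_{(q)}\|_{\rm HS}^2\le2q(4\delta)^2$ and $\|K-K_{(q)}\|_{\rm HS}^2=\sum_{j>q}\theta_j$, which completes the proof of (A.3). ∎

All our estimators have norm at most $n$, so atypical events contribute $O(n^{-c})$ to their risks, for every $c$. When analyzing them we therefore condition on pilot data satisfying (A.3), and write $E'$ for the conditional expectation.

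**Lemma A.2.** Uniformly in admissible $M$,

$$\begin{aligned}(E'\|\hat g_M-g\|^2)^{1/2}={}&\{1+o(1)\}\big\{\|(I-M\widetilde K)g\|^2+\operatorname{tr}(M\Sigma M^*)\big\}^{1/2}\\&+O\{n^{-3/4}(1+\|M\|_{\rm HS})\}.\end{aligned}$$

*Proof.* Put $\xi=\hat f-\widehat Kg$, and let $X$ be spanned by $g$ and the range of $M$. On the event (A.1), the operator $M(\widehat K-\widetilde K)$ maps $X$ into itself with norm at most $4/\ell$. Then (6) has a unique solution $x$, and

$$\{I+M(\widehat K-\widetilde K)\}(x-g)=M\xi-(I-M\widetilde K)g.$$

Because $\|\xi\|\le Cd^{1/2}$ always, the right side always has norm $O(n^{1/2})$. On (A.1) we therefore have $\hat g_M=x$ and

$$\|\hat g_M-g\|=\{1+O(1/\ell)\}\,\|M\xi-(I-M\widetilde K)g\|.$$

Condition on main-sample ages with typical cell counts. The mean of $\xi$ is $P(K-\bar K)g$, which has norm $O(n^{-3/4})$. For $\psi=P\psi$, the variance of $\langle\psi,\xi\rangle$ is

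$$\frac{\operatorname{var}\psi(\mathbf U)}{m-\lfloor m/\ell\rfloor}+\sum_iw_i(g)^2\operatorname{var}\{\psi(\mathbf S)\mid T=T_i\}.$$

The sum of $w_i(g)^2$ over a cell, divided by the length of the cell, equals $\{1+o(1)\}g(v)^2/\{nf_T(v)\}$, uniformly for $v$ in the cell. Also, $\operatorname{var}\{\psi(\mathbf S)\mid T=v\}$ is Lipschitz in $v$ with constant $C\|\psi\|^2$. The variance is thus $\{1+o(1)\}\langle\psi,\Sigma\psi\rangle+O(n^{-7/4}\|\psi\|^2)$. Summing over $\psi=M^*e_j$ proves the lemma. ∎

**Lemma A.3.** For the rule in Section 3.1, put

$$t_*=\min_i\Big[t_i+\max_{j\ge i}\big\{\|(I-N_j\widetilde K)g\|-\tfrac12t_j\big\}_+\Big].$$

It is typical that $\|\hat g_{\hat a}-g\|\le\{1+O(1/\ell)\}(\min_a\|\hat g_a-g\|+20t_*)$.

*Proof.* Condition also on the main data, and put $\Delta_a=\|\hat g_a-g\|$. For a pair with $\hat g_a\ne\hat g_b$, define

$$y(a,b)=\Big\langle\frac{\hat g_b-\hat g_a}{\|\hat g_b-\hat g_a\|},\ g-\frac{\hat g_a+\hat g_b}2\Big\rangle=\frac{\Delta_a^2-\Delta_b^2}{2\|\hat g_b-\hat g_a\|}.$$

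Observe that

$$N_j\{\check f-(\check K-\widetilde K)\hat g_a\}-g=N_j(\check f-\check Kg)-(I-N_j\widetilde K)g-N_j(\check K-\widetilde K)(\hat g_a-g).$$

By Lemma A.1 and a union bound, it is typical that, for all $a$, $b$, and $j$,

$$|z_j-y(a,b)|\le\tfrac12t_j+\|(I-N_j\widetilde K)g\|+4\Delta_a/\ell.$$

Let $i$ attain the minimum defining $t_*$, and put $\rho=t_*-t_i+4\Delta_a/\ell$. Then $|z_j-y(a,b)|\le t_j+\rho$ for all $j\ge i$. Write $G_l=\max_{j\ge l}(|z_l-z_j|-2t_j)_+$, so that $G_i\le2\rho$. If $\hat\imath\le i$, then $|z_{\hat\imath}-z_i|\le G_{\hat\imath}+2t_i\le G_i+4t_i$. If $\hat\imath>i$, then $|z_{\hat\imath}-z_i|\le G_i+2t_{\hat\imath}\le2G_i+2t_i$. In both cases,

$$|z(a,b)-y(a,b)|\le5(t_i+\rho)=5t_*+20\Delta_a/\ell.$$

Let $a_0$ minimize $\Delta_a$. Then $y(a_0,b)\le0$ for all $b$, so $\max_bz(a_0,b)\le5t_*+20\Delta_{a_0}/\ell$. If $\hat g_{\hat a}\ne\hat g_{a_0}$, the triangle inequality and the definition of $\hat a$ give

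$$\tfrac12(\Delta_{\hat a}-\Delta_{a_0})\le y(\hat a,a_0)\le10t_*+20(\Delta_{a_0}+\Delta_{\hat a})/\ell.$$

Rearranging proves the lemma. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Put $W=\widetilde K-K$, so that $\widetilde A-A=\widetilde K^*W+W^*K$. The resolvent identity gives

$$(I-M_\lambda\widetilde K)g-\lambda(A+\lambda I)^{-1}g=-\lambda(\widetilde A+\lambda I)^{-1}(\widetilde K^*W+W^*K)(A+\lambda I)^{-1}g.$$

Because $\|M_\lambda\|\le\frac12\lambda^{-1/2}$, the right side has norm at most $\frac32\|W\|\,\|(A+\lambda I)^{-1/2}g\|$. Hence

$$\|(I-M_\lambda\widetilde K)g\|=\mathsf B^{1/2}+O(\mathsf R^{1/2}). \tag{A.5}$$

Let $M^0=(A+\lambda I)^{-1}K^*$, for which $\operatorname{tr}(M^0\Sigma M^{0*})=\mathsf V$. We have

$$M_\lambda-M^0=(\widetilde A+\lambda I)^{-1}(\lambda W^*-\widetilde K^*WK^*)(KK^*+\lambda I)^{-1},$$

and so $\|M_\lambda-M^0\|_{\rm HS}\le\lambda^{-1}\|W\|_{\rm HS}+\frac12\lambda^{-1/2}\|W\|\,\|M^0\|_{\rm HS}$. For $\lambda\ge\delta^2$,

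$$\frac{\delta^2}\lambda\,\frac{\theta_j}{(\theta_j+\lambda)^2}\le\frac{\min(\theta_j,\delta^2)}{\lambda^2}.$$

With (A.3), this yields $\|M_\lambda-M^0\|_{\rm HS}^2\le Cn\mathsf R$. Since $\|\Sigma\|\le C/n$, it follows that

$$\{\operatorname{tr}(M_\lambda\Sigma M_\lambda^*)\}^{1/2}=\mathsf V^{1/2}+O(\mathsf R^{1/2}).$$

It remains to absorb the remainder in Lemma A.2. The rank of $M_\lambda$ is at most $rD\le Cn\delta^2$, so the square of that remainder is $O(\delta^2n^{-1/2}\lambda^{-1})$. Moreover, $\|g\|\ge1$, and $\theta_1\ge1$ because $K^*1=1$. Therefore $\mathsf R\ge c\delta^2\{1+(n\lambda^2)^{-1}\}\ge c\delta^2n^{-1/2}\lambda^{-1}$. This proves Theorem 1.

For the corollary, put $\chi_n=n^{-2r/\max(2r+1,p)}$. Because $2r+p<2\max(2r+1,p)$, we have $\ell^4\delta^4=o(\chi_n)$. Under (2), $(nh_2)^{-1}+h_1^{2r}+h_2^{2r}\ge c\chi_n$. Hence $\lambda\ge\ell^2\delta^2$ for large $n$, and $\Xi\ge c\chi_n/\lambda^2$.

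Both $\mathsf V$ and the second term of $\mathsf R$ are at most $C(n\lambda)^{-1}\sum_j\min(1,\theta_j/\lambda)\le C\lambda\Xi$. By the Cauchy–Schwarz inequality, the first term of $\mathsf R$ is at most $\|g\|\delta^2\mathsf B^{1/2}/\lambda=o\{(\mathsf B\,\Xi)^{1/2}\}$. Thus $\mathsf V+\mathsf R=o(\mathsf B+\Xi)$, and squaring (9) gives the result. ∎

### A.3 Proofs of Theorem 2 and Corollary 2

The quantity $\|(I-M_\lambda\widetilde K)g\|=\|\lambda(\widetilde A+\lambda I)^{-1}g\|$ is nondecreasing in $\lambda$. By (A.5), $t_*$ is therefore at most a constant multiple of the last term in (10). Lemma A.3 and Minkowski's inequality give Theorem 2.

In the corollary, $\alpha>1$ because $K$ is Hilbert–Schmidt. Splitting the sums at $j=\lambda^{-1/\alpha}$ shows that, for $\lambda\le1$,

$$\mathsf B\asymp\lambda^{(2\beta-1)/\alpha},\qquad\mathsf V\le Cn^{-1}\lambda^{-1-1/\alpha}.$$

Similarly, for $\lambda\in\Lambda$,

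$$\mathsf R\le C\big\{\delta^2\ell+(\delta^2/\lambda)\mathsf B+(\delta^2/\lambda)^{1-1/\alpha}n^{-1}\lambda^{-1-1/\alpha}\big\}.$$

Put $\lambda_0=n^{-\alpha/(\alpha+2\beta)}$ and $\rho_n=n^{-(2\beta-1)/(\alpha+2\beta)}$. By (11), both $\delta^2/\lambda_0$ and $\delta^2/\rho_n$ decrease polynomially. At $\lambda\asymp\lambda_0$ we thus have $\mathsf B+\mathsf V\asymp\rho_n$ and $\mathsf R=o(\rho_n)$. At $\lambda\asymp n^{-\epsilon}\lambda_0$, with $\epsilon>0$ small, each of $\mathsf B$, $\mathsf R$, and $\ell^4/(n\lambda)$ is $o(\rho_n)$; for the last, note that $1/(n\lambda_0)=\lambda_0^{1/\alpha}\rho_n$. Theorems 1 and 2 now give the rate.

Since $g/f_T$ is bounded below, $n\langle\psi_j,\Sigma\psi_j\rangle\ge c\int\psi_j^2f-C\theta_j$. Under the additional assumption, $\mathsf V\asymp n^{-1}\lambda^{-1-1/\alpha}$ for small $\lambda$, and so $\mathsf B+\mathsf V$ is minimized at some $\lambda\asymp\lambda_0$. Moving to a neighboring point of $\Lambda$ changes $\mathsf B+\mathsf V$ by a factor of at most $(1+1/\ell)^2$. The second assertion follows. ∎

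### A.4 Proof of Theorem 3: Upper Bound

Write $\Phi=\Phi_n$ and $\omega=\omega_n$. The functions $n^{1/2}\sigma$ lie in a compact set of positive continuous functions. In particular, $\sigma^2\asymp1/n$ uniformly on $\mathcal J$. Taking $x=e_1$ in (12) shows that $\omega\ge c/n$. By (13),

$$\ell^6\omega=o(\Phi),\qquad\ell^2\delta^2n\omega\to0. \tag{A.6}$$

*Step 1: Truncation and rounding.* Let $s'$ be the largest grid point not exceeding $s$. Let $X_n$ be the span of $e_1,\dots,e_{n^2}$, and let $x'$ be the projection of $x$ onto $X_n$. Then

$$\|L_sx'\|\le e^{2/\ell}\|L_{s'}x\|,\qquad\|x-x'\|\le n^{-1}\|L_{s'}x\|. \tag{A.7}$$

Applying the definition of $\omega$ to $x'$ gives

$$\|x\|^2\le C\omega(\|L_{s'}x\|^2+n\|K_0x\|^2). \tag{A.8}$$

Define $\Phi'\le\Phi$ as in (12), but with $(I-MK_0)L_s^{-1}$ restricted to $X_n$. Let $M_1$ attain $\Phi'$ to within $o(\Phi)$. Then $\|M_1\|^2\le Cn\Phi$, so $(1+\|M_1\|)/n=o(\Phi^{1/2})$. By (A.7),

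$$\Phi\le Q\|(I-M_1K_0)L_{s'}^{-1}\|^2+\|M_1\sigma\|_{\rm HS}^2\le\Phi'+o(\Phi). \tag{A.9}$$

In particular, $\Phi'\sim\Phi$. In Steps 2–4, write $L=L_{s'}$ and $\bar L=\bar L_{s'}$.

*Step 2: A nearly optimal operator of small norm.* Put $N=n(L^2+nK_0^*K_0)^{-1}K_0^*$. Then $I-NK_0=(L^2+nK_0^*K_0)^{-1}L^2$, and (A.8) implies

$$\|N\|^2\le Cn\omega,\qquad\|(I-NK_0)x\|^2\le C\omega\|Lx\|^2. \tag{A.10}$$

Let $\Pi$ project onto the span of $e_1,\dots,e_{j_0}$, and put $M_2=M_1+(I-M_1K_0)\Pi N$. Then

$$I-M_2K_0=(I-M_1K_0)\{I-\Pi+\Pi(I-NK_0)\}.$$

If $\|\bar Lx\|\le1$, then $\|Lx\|\le j_0$, and so

$$\|L\{I-\Pi+\Pi(I-NK_0)\}x\|\le1+Cj_0^{s+1}\omega^{1/2}=1+o(1).$$

Also, $\|(M_2-M_1)\sigma\|_{\rm HS}^2\le C\Phi j_0^{2s+1}\omega=o(\Phi)$. Hence $M=M_2$ satisfies

$$Q\|(I-MK_0)\bar L^{-1}\|^2+\|M\sigma\|_{\rm HS}^2\le\{1+o(1)\}\Phi. \tag{A.11}$$

Let $\Pi'$ project onto the span of those left singular functions of $M_2\sigma$ whose singular values exceed $\|N\sigma\|$. Put $M_3=(I-\Pi')M_2+\Pi'N$. Then $\|M_3\sigma\|_{\rm HS}\le\|M_2\sigma\|_{\rm HS}$ and $\|M_3\sigma\|\le2\|N\sigma\|$. Moreover,

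$$I-M_3K_0=(I-\Pi')(I-M_2K_0)+\Pi'(I-NK_0),$$

so the first term in (A.11) increases by at most $Cj_0^2\omega=o(\Phi)$. Thus $M_3$ satisfies (A.11), and $\|M_3\|^2\le Cn\omega$. By (A.6), $\ell\delta\|M_3\|\to0$.

*Step 3: A good candidate.* For $(k,g)\in\mathcal F_n$, (A.3) gives $\|\widetilde K-K_0\|\le4\delta$. Put

$$G=\{I+M_3(\widetilde K-K_0)\}^{-1},\qquad M_4=GM_3P.$$

Then $\|G\|\le1+o(1)$, and $M_4$ is admissible. Because $P\widetilde K=\widetilde K$, we have $I-M_4\widetilde K=G(I-M_3K_0)$.

The projection $P$ commutes with multiplication by functions that are constant on each cube. Hence $\|P\sigma-\sigma P\|=o(n^{-1/2})$, and $\|M_4\sigma\|_{\rm HS}\le\{1+o(1)\}\|M_3\sigma\|_{\rm HS}$. By compactness, one of the first $\lceil\ell\rceil$ polynomials satisfies $\tau=\{1+o(1)\}(n/Q)^{1/2}\sigma$ uniformly on $\mathcal J$. Comparing $M=M(s',\tau)$ with $M_4$ in (8), we obtain

$$Q\|(I-M\widetilde K)\bar L^{-1}\|^2+\|M\sigma\|_{\rm HS}^2\le\{1+o(1)\}\Phi.$$

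Since $\|L_sg_0\|<\infty$ and $j_0\to\infty$, we have $\|\bar Lg_0\|\to0$, and so $\|\bar Lg\|\le Q^{1/2}+o(1)$. Also, $\Sigma\le\{1+o(1)\}\sigma^2$ uniformly over $\mathcal F_n$. The squared remainder in Lemma A.2 is $O(n^{-3/2}+n^{-1/2}\Phi)=o(\Phi)$. That lemma therefore gives $E'\|\hat g_M-g\|^2\le\{1+o(1)\}\Phi$.

*Step 4: Selection.* Insert $\|K_0x\|^2\le2\|\widetilde Kx\|^2+32\delta^2\|x\|^2$ into (A.8), and use $n\delta^2\omega\to0$. This gives $\kappa_{s'}^2\le Cn\omega$, so $N_{s'}$ is retained. For each retained $s''\le s'$, the argument for (A.10) shows that

$$\|(I-N_{s''}\widetilde K)g\|\le n^{-1/2}\kappa_{s''}\|L_sg\|\le\tfrac12t_{s''}.$$

Hence $t_*^2\le t_{s'}^2\le C\ell^4\omega=o(\Phi)$. Lemma A.3 and Step 3 give $\sup_{\mathcal F_n}E\|g^*-g\|^2\le\{1+o(1)\}\Phi$. ∎

### A.5 Proof of Theorem 3: Lower Bound

We use the van Trees inequality in the following form (Van Trees 1968; see also Gill and Levit 1995). Let $h$ be a finite-dimensional parameter with a smooth, compactly supported prior density whose information matrix is $\mathbb I_0$. Suppose that the likelihood is bounded away from 0, is smooth in $h$ with bounded derivatives, and has information matrix $\mathbb I(h)$. Then every estimator has Bayes risk at least $\operatorname{tr}[\{\mathbb I_0+E\,\mathbb I(h)\}^{-1}]$ under squared Euclidean loss.

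This route to Pinsker's bound is due to Belitser and Levit (1995). The duality in Step 1, between linear minimax risk and Gaussian Bayes risk, is used for instance by Juditsky and Nemirovski (2018). The ingredient specific to (1) is the joint perturbation of $k$ and $g$ in Step 3.

Write $L=L_s$, and fix $0<\epsilon<\frac14$. Constants may now depend on $\epsilon$.

*Step 1: A Gaussian prior.* Define $H$ on $X_n$ by $\langle x,Hx\rangle=\|\sigma^{-1}K_0x\|^2$. For $\Gamma\ge0$ on $X_n$ with $\operatorname{tr}(L\Gamma L)\le Q$, put

$$\rho(M,\Gamma)=\operatorname{tr}\{(I-MK_0)\Gamma(I-MK_0)^*\}+\|M\sigma\|_{\rm HS}^2.$$

Then $\Phi'=\inf_M\sup_\Gamma\rho(M,\Gamma)$. The function $\rho$ is continuous, convex in $M$, and affine in $\Gamma$, and $\Gamma$ ranges over a compact convex set. By the minimax theorem (Sion 1958), $\inf_M\rho(M,\Gamma_0)=\Phi'$ for some $\Gamma_0$. For invertible $\Gamma$, completing the square gives $\inf_M\rho(M,\Gamma)=\operatorname{tr}\{(\Gamma^{-1}+H)^{-1}\}$.

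On $X_n$, define

$$\Gamma_1=(1-2\epsilon)\Gamma_0+\epsilon Qn^{-2}L^{-2},\qquad\Gamma=(\Gamma_1^{-1}+\epsilon H)^{-1},\qquad F=\Gamma^{-1}+H.$$

We have $\rho(M,\Gamma_1)\ge(1-2\epsilon)\rho(M,\Gamma_0)$, $F\le(1+\epsilon)(\Gamma_1^{-1}+H)$, and $\Gamma\le\Gamma_1\le QL^{-2}$. Consequently,

$$\operatorname{tr}(L\Gamma L)\le(1-\epsilon)Q,\qquad\operatorname{tr}F^{-1}\ge(1-3\epsilon)\Phi',\qquad\|F^{-1}\|\le C\omega. \tag{A.12}$$

Put $\eta_x=\sigma^{-2}K_0x$ and $q=\lceil\ell\rceil$. Let $Y$ be the subspace of those $x\in X_n$ for which

- $x$ is orthogonal to $e_1,\dots,e_q$;
- $Lx$ is orthogonal to the $q$ leading eigenvectors of $L\Gamma L$;
- $\eta_x$ is orthogonal to $f_0$ and to the $q$ leading left singular functions of $K_0$.

Its codimension is at most $3q+1$. Let $F_Y$ be the compression of $F$ to $Y$. Eigenvalue interlacing, (A.6), (A.9), and (A.12) give

$$\operatorname{tr}F_Y^{-1}\ge\operatorname{tr}F^{-1}-Cq\omega\ge\{1-3\epsilon-o(1)\}\Phi. \tag{A.13}$$

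*Step 2: Restricting the prior.* Condition the $N(0,\Gamma)$ distribution to lie in $Y$. The resulting covariance $\Gamma_Y$ satisfies $\Gamma_Y\le\Gamma$, and its inverse on $Y$ is the compression of $\Gamma^{-1}$.

The second constraint defining $Y$ implies $\|L\Gamma_YL\|\le Q/q$. Hence, for $h\sim N(0,\Gamma_Y)$, the variable $\|Lh\|^2$ has mean at most $(1-\epsilon)Q$ and variance at most $2Q^2/q$. Because $\Gamma^{-1}\ge\epsilon H$, we also have $\|K_0\Gamma_YK_0^*\|\le C/n$. Treating $PK_0h$ and $(I-P)K_0h$ separately, we find that

$$E\|K_0h\|^2\le Cd/n+CD^{-2r}\le Cd/n.$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,1-\epsilon/2]$ and to 0 on $[1,\infty)$. Write $h=\Gamma_Y^{1/2}\zeta$ with $\zeta\in Y$, and put

$$\varphi(\zeta)=\chi(\|Lh\|^2/Q)\,\chi\{n\|K_0h\|^2/(\ell^2d)\}.$$

The preceding bounds show that $Z=E\varphi(\zeta)^2\to1$ for standard normal $\zeta$, and that $\sup\|\nabla\varphi\|\to0$.

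Give $\zeta$ the standard normal density multiplied by $\varphi^2/Z$. The information of this density in any unit direction is at most $(1+2\sup\|\nabla\varphi\|)^2/Z$, which tends to 1. The induced prior on $h$ therefore has

$$\mathbb I_0\le\{1+o(1)\}\Gamma_Y^{-1}. \tag{A.14}$$

On its support,

$$\|Lh\|^2\le Q,\qquad\|K_0h\|^2\le\ell^2d/n,\qquad\int h=0,\qquad\sup|h|\le Cq^{1/2-s}, \tag{A.15}$$

the last two because $h$ is orthogonal to $e_1,\dots,e_q$.

*Step 3: The submodel.* Put $w=g_0/f_T$ and $g_h=g_0+h$, and define

$$k_h(\mathbf u|v)=k_0(\mathbf u|v)\big[1-n^{-1}w(v)\{\eta_h(\mathbf u)-(K_0^*\eta_h)(v)\}\big]-\varrho_h(\mathbf u),$$

$$\varrho_h=n^{-1}\{K_0(w\,g_h\,K_0^*\eta_h)-\eta_h\,K_0(wh)\}.$$

Let $k_h^\circ$ denote the first term in $k_h$. It integrates to 1 over $\mathbf u$. Because $K_0h=\sigma^2\eta_h$ and $\sigma^2=f_0/m+K_0(wg_0)/n$, direct calculation gives

$$\int k_h^\circ(\cdot|v)\,g_h(v)\,dv=f_0(1+\eta_h/m)+\varrho_h.$$

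Integrating over $\mathbf u$ and using $\int\eta_hf_0=0$, we see that $\int\varrho_h=0$. Thus $k_h$ integrates to 1, and the density of $\mathbf U$ under $(k_h,g_h)$ is exactly

$$f_h=f_0(1+\eta_h/m).$$

It is this exact form that allows $m/n$ to be unbounded.

The function $\eta_h/n=K_0h/(n\sigma^2)$ and its first $r$ derivatives are bounded by $C\sup|h|$. The same is then true of $k_h-k_0$, and in particular $k_h>0$. The $L_2$ norm of $k_h-k_0$ is at most $C\|K_0h\|=o(\delta)$. By (A.15), $(k_h,g_h)\in\mathcal F_n$ for all large $n$. Moreover, $k_h/k_0$ and $f_h/f_0$ tend to 1 uniformly.

*Step 4: Information.* The derivative of $k_h$ in a direction $x\in Y$ is $-n^{-1}k_0w\eta_x+\Theta$, where, from the formulas in Step 3,

$$\|\Theta\|\le Cn^{-1}\big(\|K_0^*\eta_x\|+\sup|h|\,\|\eta_x\|+\|\eta_h\|\,\|x\|\big).$$

The third constraint defining $Y$ and the compactness of $K_0$ give $\|K_0^*\eta_x\|=o(\|\eta_x\|)$. Furthermore,

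$$n^{-1}\|\eta_x\|^2\asymp\langle x,Hx\rangle,\qquad n^{-1}\|\eta_h\|^2\le C\ell^2d,\qquad\|x\|^2\le C\omega\langle x,Fx\rangle.$$

Since $\ell^2d\omega\to0$, it follows that $n\|\Theta\|^2=o(\langle x,Fx\rangle)$, uniformly in $x$ and $h$. Adding the information from the two samples, we obtain

$$\begin{aligned}\langle x,\mathbb I(h)x\rangle&=\frac1m\int\eta_x^2f_0+\frac1n\int\eta_x^2\,K_0(g_0^2/f_T)+o(\langle x,Fx\rangle)\\&=\langle x,Hx\rangle+o(\langle x,Fx\rangle).\end{aligned}$$

With (A.14), this gives $\mathbb I_0+E\,\mathbb I(h)\le\{1+o(1)\}F_Y$.

For any estimator $\bar g$, apply the van Trees inequality to the projection of $\bar g-g_0$ onto $Y$. By (A.13),

$$\sup_{\mathcal F_n}E\|\bar g-g\|^2\ge\{1-3\epsilon-o(1)\}\Phi.$$

Letting $\epsilon\to0$ completes the proof of Theorem 3. ∎

### A.6 Proof of Corollary 3

(a) We have $\omega\le C\max_j(j^{2s}+nj^{-2a})^{-1}\le Cn^{-s/(s+a)}$. When $ap<2rs$, this is polynomially smaller than $n^{-p/(2r+p)}$.

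Put $J=\lceil n^{1/(2s+\alpha+1)}\rceil$. For any $M$, either $\|(I-MK_0)L_s^{-1}\|\ge\frac12(2J)^{-s}$, or $\|MK_0x\|\ge\frac12\|x\|$ on the span of $e_1,\dots,e_{2J}$. In the second case, the $(2J-1)$th singular value of $MK_0$ is at least $\frac12$. It is also at most the product of the $J$th singular values of $M$ and $K_0$, so $\|M\|_{\rm HS}^2\ge J/(4\theta_J)$. Combining the two cases gives $\Phi\ge cn^{-2s/(2s+\alpha+1)}$. Because $\alpha+1>2a$, the ratio $\omega/\Phi$ decreases polynomially, and (13) follows.

(b) Part (a) applies with $\alpha=2a$. On each two-dimensional frequency space, $K_0$ acts as a multiple of a rotation, and $\|K_0e_j\|^2\sim c_0j^{-2a}$. Define

$$\Psi(\mu)=Q\mu^2+(c_0n_{\rm eff})^{-1}\sum_jj^{2a}(1-\mu j^s)_+^2.$$

As $\mu\to0$, the sum is asymptotic to $2s^2\mu^{-b/s}/\{b(s+b)(2s+b)\}$. Elementary minimization shows that $\min_\mu\Psi(\mu)$ is asymptotic to the expression in (15). Note also that $\int\sigma^2=1/n_{\rm eff}$.

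For an upper bound on $\Phi$, define $M$ by $MK_0e_j=(1-\mu j^s)_+e_j$. The first term in (12) is then at most $Q\mu^2$. Each $K_0e_j/\|K_0e_j\|$ with $j>1$ is a sinusoid. By the Riemann–Lebesgue lemma and the compactness of the family $n\sigma^2$, we have $\|\sigma K_0e_j\|^2/\|K_0e_j\|^2\sim1/n_{\rm eff}$ as $j\to\infty$, uniformly in $n$. Hence $\Phi\le\{1+o(1)\}\min\Psi$.

For a lower bound, fix $\epsilon>0$. By compactness, there is a trigonometric polynomial $\tau$, of degree bounded independently of $n$, with $(1-\epsilon)\sigma\le\tau\le\sigma$. Put $x_j=K_0^{-1}(\tau e_j)$. This function involves only those $e_i$ for which $|i-j|$ is bounded, and $\|\tau e_j\|^2=\int\tau^2$ for large $j$. Thus, for some $j_1$ not depending on $n$ and all $j\ge j_1$,

$$\|x_j\|^2\ge\frac{(1-\epsilon)^3j^{2a}}{c_0n_{\rm eff}},\qquad\|L_sx_j\|\le(1+\epsilon)j^s\|x_j\|.$$

Given any $M$, put $\mu=\|(I-MK_0)L_s^{-1}\|$. Then

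$$\|M\sigma\|_{\rm HS}^2\ge\sum_j\|MK_0x_j\|^2\ge\sum_{j\ge j_1}\|x_j\|^2\{1-(1+\epsilon)\mu j^s\}_+^2.$$

It follows that $\Phi\ge(1-\epsilon)^3\min\Psi-O(1/n)$. Since $n\min\Psi\to\infty$ and $\epsilon$ is arbitrary, (15) is proved. ∎
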